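\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{note}{Note}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\bth}{\bm\theta}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bz}{\bm z}
\newcommand{\bv}{\bm v}
\newcommand{\bn}{\bm n}
\newcommand{\bu}{\bm u}
\newcommand{\bze}{\bm\zeta}
\newcommand{\bta}{\bm\tau}
\newcommand{\bom}{\bm\omega}
\newcommand{\bxi}{\bm\xi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Exact and Optimally Smooth Control Barrier\\ Functions for Time-Varying Parameterized Sets}
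\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control barrier functions (CBFs) that keep two moving convex sets apart need a differentiable measure of separation, and the Euclidean distance $d$ is not one. Usevitch and Sahleen obtained differentiability by enlarging both sets with the log-sum-exp function. This discards safe configurations, and we show that the resulting second derivative can be exponentially large in the inverse of the approximation error. This paper removes both drawbacks. For sets described by $q$ smooth convex inequalities, the ratio of the optimal values of two convex programs yields a function $h$ with $(1-\delta)d\le h\le d$. It is as smooth as the data on the entire collision-free region, its gradient stays bounded up to contact, and its Hessian is $O(\log q/(\delta d))$. We prove that this order is optimal in $q$, $\delta$ and $d$ among all approximations. For affine and quadratic inequalities, derivatives of every order have the optimal dependence on $\delta$ and $d$. The resulting CBF constraints certify safety from every disjoint initial configuration. For systems that can brake, we obtain an always feasible, locally Lipschitz controller with bounded inputs at any relative degree.
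\end{abstract}

\section{Introduction}

An autonomous system must avoid collisions while it carries out its task. Control barrier functions (CBFs) express this requirement as affine constraints on the input, which can be enforced online by a quadratic program (QP) \cite{ames}. When the object to be protected is a robot body or the convex hull of a formation, the natural barrier is the distance $d$ between two parameterized convex sets. This distance is continuously differentiable under a strong convexity assumption on one of the sets \cite{thiru}, and it has been used directly for polytopes and other convex bodies \cite{chen1,chen2}. In general, however, it has kinks, for instance where two faces become parallel.

Usevitch and Sahleen \cite{US} showed that nonsmooth analysis can be avoided. They replace each set by a log-sum-exp (LSE) overapproximation, prove under a rank condition that the squared distance between the new sets is differentiable, and deduce safety whenever a Lipschitz controller satisfying the CBF constraints exists. Their argument applies while the \emph{enlarged} sets are separated. LSE approximations also underlie the higher-order results of \cite{wei} and the contact kinematics of \cite{idcol}.

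Other smooth substitutes for $d$ are available. The signed distance of \cite{holder} is conservative, and that of \cite{nesdf} detects collisions exactly only in the limit of no smoothing. For rigid motions, the metric of \cite{gap} vanishes exactly on overlap, and the separating-plane barrier of \cite{liang} is finite exactly on disjoint polytopes. These results establish differentiability, but do not give a prescribed relative error together with bounds on the derivatives. Such bounds matter: the Hessian governs the sensitivity of a CBF controller, and at relative degree two it enters the input itself. Bounds of this kind are classical for regularized distances to a fixed set \cite{stein,fraenkel}. Abdelkader and Mount \cite{AM} attain relative error $\delta$ and Hessian $O(1/(\delta d))$ for the distance from a point to a fixed finite set. Those constructions cover or average over the query space, which for us would be the space of all poses and shapes of two bodies.

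We therefore ask whether convex optimization can produce a smooth barrier that gives up no safe configuration, and how small its derivatives can be. Our contributions are the following.
\begin{itemize}
\item From two convex programs we construct a smooth $h$ with $(1-\delta)d\le h\le d$, for rigid or deforming sets and without a rank condition. Its gradient is $O(1)$ and its Hessian is $O(\log q/(\delta d))$, where $q$ counts the inequalities. For quadratic inequalities its $\ell$th derivative is $O((\delta d)^{1-\ell})$ (Theorem~\ref{thm:main}).
\item We prove matching lower bounds for all approximations (Theorem~\ref{thm:lower}). For the construction of \cite{US}, the second derivative is at least $\frac\delta4e^{2/\delta}$ already for two squares (Proposition~\ref{prop:lse}).
\item We prove a safety theorem for the true sets, its converse, and the existence of a safe controller for systems that can brake (Theorems~\ref{thm:safe} and~\ref{thm:feas}).
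\end{itemize}
Our programs are multiplicative barrier functions in the sense of Karmarkar \cite{karmarkar} and Iri and Imai \cite{iri}. Smoothing collision queries by a logarithmic barrier of fixed weight appears in \cite{tracy}. To our knowledge, the ratio of two such values and the resulting sharp estimates are new.

Section~\ref{sec:not} formulates the problem and Section~\ref{sec:main} contains the main results. Section~\ref{sec:ex} compares the two constructions on an example, and Section~\ref{sec:con} concludes.

\section{Notation and Problem Formulation}
\label{sec:not}

Vectors are bold, and $\nrm{\cdot}$ is the Euclidean norm. The parameter space carries an arbitrary norm $|\cdot|$, and for a function $h$ of the parameter we set
\[
|D^\ell h(\bth)|\triangleq\sup_{|\bta|\le1}\Big|\frac{d^\ell}{dt^\ell}h(\bth+t\bta)\Big|_{t=0}.
\]
Variables used as subscripts denote partial derivatives. For $q\ge2$ and $\bm s\in\R^q_{>0}$, put $a\triangleq1+\log q$ and
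\[
\sigma_1\triangleq\Big(\sum_ks_k^{-a}\Big)^{-1/a},\qquad
\sigma_2\triangleq\Big(\prod_ks_k\Big)^{1/q}.
\]
The weights $w_k\triangleq s_k^{-a}/\sum_is_i^{-a}$ form a probability vector. We write $\avg{\cdot}_w$, $\Var_w$, $\Cov_w$ for the mean, variance and covariance under $w$, and $\avg{\cdot}$ for the uniform mean over $k$. All lemmas are proved in the Appendix.

\begin{lemma}\label{lem:means}
The functions $\sigma_1,\sigma_2$ are concave and increasing in each argument, and $\max_k1/s_k\le e\sum_kw_k/s_k$.
\end{lemma}

\subsection{Problem Formulation}

As in \cite{US}, the unsafe region is covered by sets $\overline S_j(\bl_j(t))\subset\R^N$, $j=1,\dots,J$, and the ego set $S_E(\bl_E(t))$ is steered through
\begin{equation}\label{eq:dyn}
\dot{\bl}_E=\bm f(\bl_E)+\bm g(\bl_E)\bu,\qquad\bu\in U.
\end{equation}
Here $\bm f,\bm g$ are locally Lipschitz and $U$ is closed and convex.

\begin{define}\label{def:std}
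Let $1\le r\le\infty$. A set-valued map on an open parameter set is \emph{$r$-standard} if it is given as
\begin{align*}
S(\bl)&=\bm c(\bl)+P(\bl)Y(\bl),\\
Y(\bl)&=\{\bm y:F^k(\bm y,\bl)\le0\ \ \forall k\},
\end{align*}
with finitely many $F^k$, where:
\begin{enumerate}
\item the vector $\bm c$, the matrix $P$ and the functions $F^k$ are $C^r$, and each $F^k$ is convex in $\bm y$;
\item for each $\bl$, some $\bm y$ has $F^k(\bm y,\bl)<0$ for all $k$;
\item $\nrm{\bm y}\le1/2$ for all $\bm y\in Y(\bl)$.
\end{enumerate}
\end{define}

\begin{assume}\label{as:std}
$S_E$ and all $\overline S_j$ are $r$-standard.
\end{assume}

Fix one index $j$. Let $\bth=(\bl_E,\bl_j)$ range over the open set $\Theta$, let $\bz=(\bm y_E,\bm y_j)$, and list the inequalities of both sets as $F^k(\bz,\bth)\le0$, $k=1,\dots,q$. They define a subset $Z(\bth)$ of the unit ball. The strict inequalities define an open convex set $Z^\circ(\bth)$, which is dense in $Z(\bth)$. Put
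\begin{align*}
\bv(\bz,\bth)&\triangleq\bm c_E+P_E\bm y_E-\bm c_j-P_j\bm y_j,\\
d(\bth)&\triangleq\min_{\bz\in Z(\bth)}\nrm{\bv(\bz,\bth)}.
\end{align*}
Thus $\bv$ is affine in $\bz$, $d$ is the (unsquared) distance, and $\Omega\triangleq\{\bth:d(\bth)>0\}$ is the collision-free region.

\begin{lemma}\label{lem:basic}
(i) Suppose that $S(\bl)=\{\bm x:F^k(\bm x,\bl)\le0\ \forall k\}$ is compact for each $\bl$ and that the $F^k$ satisfy conditions 1 and 2. Then $S$ has an $r$-standard description with $\bm c=0$ and $P=\rho(\bl)I$.
(ii) Under Assumption~\ref{as:std}, $d$ is continuous, so $\Omega$ is open.
\end{lemma}

\begin{note}
The analysis in \cite{US} also uses continuous first derivatives and Slater's condition, so the sets it treats are covered by Lemma~\ref{lem:basic}. Its full column rank assumption is not needed here. The map $P$ additionally allows Minkowski sums and convex hulls of moving points.
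\end{note}

Quantitative statements require a measure of the size of the data.

\begin{define}\label{def:reg}
Let $\kappa\ge1$ and let $\ell\le r$ be a positive integer. A point $\bth$ is \emph{$(\kappa,\ell)$-regular} if:
\begin{enumerate}
\item $d(\bth)\le\kappa$, and the partial derivatives of $\bv$ in $(\bz,\bth)$ of orders $1$ to $\ell$ have multilinear operator norm at most $\kappa$ for $\bz\in Z(\bth)$;
\item the same derivative bounds hold for each $F^k$, and some $\bz^\circ$ has $F^k(\bz^\circ,\bth)\le-1/\kappa$ for all $k$.
\end{enumerate}
\end{define}

By continuity, a single $\kappa$ works on any compact subset of $\Theta$, including its contact configurations.

\begin{problem}\label{prob}
Find a smooth function that is positive exactly on $\Omega$, approximates $d$ to relative error $\delta$, and has derivatives as small as possible. Use it to compute inputs that keep $S_E$ disjoint from every $\overline S_j$.
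\end{problem}

\section{Main Results}
\label{sec:main}

Assumption~\ref{as:std} is in force throughout. We leave the sets unchanged and penalize candidate closest points for being near the boundary. Evaluate $\sigma_1,\sigma_2$ at the slacks $s_k=-F^k(\bz,\bth)$, and set
\[
\sigma_3\triangleq2-\nrm{\bz}^2,\qquad\sigma\triangleq(\sigma_1\sigma_2\sigma_3)^{1/3}.
\]
The factor $\sigma_1$ will bound all slacks from below independently of $q$. The factor $\sigma_2$ controls derivatives of order three and higher, and $\sigma_3$ supplies curvature along flat faces.

For $\bth\in\Omega$ and $p\ge4$, define
\begin{equation}\label{eq:prog}
M_p(\bth)\triangleq\min_{\bz\in Z^\circ(\bth)}\frac{\nrm{\bv(\bz,\bth)}^p}{\sigma(\bz,\bth)}.
\end{equation}
The root $M_p^{1/p}$ is not a relative approximation of $d$, because $\sigma$ degenerates near contact. This effect cancels in a ratio. For $0<\delta\le1/4$ and $p=1/\delta$, let
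\begin{equation}\label{eq:h}
h(\bth)\triangleq(1-\delta)\left(\frac{M_{2p}(\bth)}{M_p(\bth)}\right)^{1/p},\qquad\bth\in\Omega,
\end{equation}
and let $h=0$ outside $\Omega$.

\subsection{Convexity and Unique Optimal Points}

\begin{lemma}\label{lem:convex}
Let $\bth\in\Omega$ and $p\ge4$. Then $\sigma$ is strictly concave in $\bz$, and the objective of \eqref{eq:prog} is strictly convex. It has a unique minimizer $\bz_p(\bth)$, which is continuous in $\bth$ and satisfies
\begin{equation}\label{eq:gap}
\nrm{\bv(\bz_p,\bth)}\le\frac{d(\bth)}{1-1/p}.
\end{equation}
\end{lemma}

No constraint is active at $\bz_p$, so complementarity plays no role. The next lemma quantifies this. From now on,
\[
\Lambda\triangleq p/d(\bth).
\]

\begin{lemma}\label{lem:slack}
If $\bth\in\Omega$ is $(\kappa,1)$-regular and $p\ge4$, then $1/s_k(\bz_p,\bth)\le25\kappa^2\Lambda$ for every $k$.
\end{lemma}

\subsection{Differentiability and Derivative Bounds}

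We pass to logarithms. Put $\beta_i=-\log\sigma_i$, $\bn=\bv/\nrm{\bv}$, and
\[
\Phi\triangleq p\log\nrm{\bv}+\tfrac13(\beta_1+\beta_2+\beta_3),\quad V_p\triangleq\log M_p,
\]
so that $V_p=\min_{\bz}\Phi$. For directions $\bm\nu,\bm\nu'$ in $(\bz,\bth)$-space, write
\[
X_k=\frac{Ds_k[\bm\nu]}{s_k},\quad
\bom=\frac{D\bv[\bm\nu]}{\nrm{\bv}},\quad
R_k=\frac{D^2F^k[\bm\nu,\bm\nu']}{s_k},
\]
and define $X'_k,\bom'$ in the same way from $\bm\nu'$.

\begin{lemma}\label{lem:hess}
Let $r\ge2$, $\bth\in\Omega$ and $p\ge4$. Then
\begin{align}
D^2\Phi[\bm\nu,\bm\nu']={}&p\,\bom^\intercal(I-2\bn\bn^\intercal)\bom'
+p\,\frac{\bn^\intercal D^2\bv[\bm\nu,\bm\nu']}{\nrm{\bv}}\nonumber\\
&+\tfrac13\big(a\Cov_w(X,X')+\avg{XX'+R}_w\nonumber\\
&\qquad+\avg{XX'+R}+D^2\beta_3[\bm\nu,\bm\nu']\big).\label{eq:hess}
\end{align}
At $\bz_p$, for $\bm\nu=\bm\nu'=(\bze,0)$, we have $R_k\ge0$, and the form $Q(\bze)\triangleq\Phi_{\bz\bz}[\bze,\bze]$ satisfies
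\begin{align}
Q(\bze)\ge p\nrm{\bom}^2+\tfrac16\big(&a\Var_wX+\avg{X^2}_w\nonumber\\
&+\avg{X^2+R}+\nrm{\bze}^2\big).\label{eq:coer}
\end{align}
\end{lemma}

Inequality \eqref{eq:coer} is a quantitative counterpart of the invertibility statement \cite[Thm.~2]{US}. It leads to our main theorem, in which each constant depends only on its subscripts.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1/4$. The function $h$ in \eqref{eq:h} has the following properties.
\begin{enumerate}
\item[(a)] $(1-\delta)d\le h\le d$ on $\Theta$, and $h$ is $C^r$ on $\Omega$, with
\begin{align}
Dh&=\delta h\,(DV_{2p}-DV_p),\label{eq:grad}\\
DV_p&=\Big[p\frac{\bn^\intercal\bv_{\bth}}{\nrm{\bv}}
+\sum_k\frac{w_k+1/q}{3s_k}F^k_{\bth}\Big]_{\bz=\bz_p}.\label{eq:env}
\end{align}
\item[(b)] At $(\kappa,1)$-regular points of $\Omega$, $|Dh|\le C_\kappa$.
\item[(c)] At $(\kappa,2)$-regular points of $\Omega$,
\[
|D^2h|\le C_\kappa\frac{\log q}{\delta d}.
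\]
If the $F^k$ do not depend on $\bth$, as for rigid bodies, the factor $\log q$ can be dropped, and (b) and (c) need only condition 1 of Definition~\ref{def:reg}.
\item[(d)] If each $F^k$ is affine or quadratic in $\bz$, then at $(\kappa,\ell)$-regular points of $\Omega$,
\[
|D^\ell h|\le C_{\kappa,q,\ell}\,(\delta d)^{1-\ell}.
\]
\end{enumerate}
\end{theorem}

Part (d) covers polytopes, ellipsoids, cylinders and capsules, whether rigid or deforming. For rigid bodies, the constant in (c) depends on the shapes only through their radii.

\begin{proof}
(a) Since $\nrm{\bv}\ge d$ on $Z$, we have $M_{2p}\ge d^pM_p$. Using $\bz_p$ as a candidate for $M_{2p}$ gives $M_{2p}\le\nrm{\bv(\bz_p,\bth)}^pM_p$. Together with \eqref{eq:gap}, these prove $(1-\delta)d\le h\le d$.

For $\bth'$ near $\bth$, optimality places $V_p(\bth')-V_p(\bth)$ between the values of $\Phi(\bz,\bth')-\Phi(\bz,\bth)$ at $\bz=\bz_p(\bth')$ and at $\bz=\bz_p(\bth)$. As $\Phi$ is $C^1$ and $\bz_p$ is continuous, $V_p$ is $C^1$ and $DV_p=\Phi_{\bth}(\bz_p,\bth)$. This is \eqref{eq:env}. If $r\ge2$, then $\Phi_{\bz\bz}\succ0$ at $\bz_p$ by \eqref{eq:coer}. The implicit function theorem, applied to $\Phi_{\bz}=0$, shows that $\bz_p$ is $C^{r-1}$. Hence $DV_p$ is $C^{r-1}$ and $V_p$ is $C^r$. The remaining claims follow from
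\begin{equation}\label{eq:logh}
\log h=\log(1-\delta)+(V_{2p}-V_p)/p.
\end{equation}

For the other parts, fix $\bth$ and $|\bta|\le1$, and differentiate along $\bth+t\bta$ at $t=0$. We write $C$ for constants of the permitted kind and use $1\le\kappa\Lambda$ freely. Every estimate for $V_p$ also holds for $V_{2p}$, with $2\Lambda$ in place of $\Lambda$.

(b) Take $\bm\nu'=(0,\bta)$. Regularity and Lemma~\ref{lem:slack} give
\begin{equation}\label{eq:param}
|X'_k|\le C\Lambda,\qquad\nrm{\bom'}\le\kappa/d.
\end{equation}
Thus $|V_p'|\le C\Lambda$ by \eqref{eq:env}, and $|h'|\le C\delta d\Lambda=C$.

(c) Take $\bm\nu=\bm\nu'=(0,\bta)$ in \eqref{eq:hess}. Then $|R_k|\le C\Lambda$ and the $\beta_3$ term vanishes, so
\[
|\Phi_{tt}|\le p\kappa^2/d^2+\kappa\Lambda+Ca\Lambda^2\le Ca\Lambda^2.
\]
Next take $\bm\nu=(\bze,0)$ and $\bm\nu'=(0,\bta)$. Now $|R_k|\le C\Lambda\nrm{\bze}$, and the $\beta_3$ term again vanishes. The matrix $I-2\bn\bn^\intercal$ is orthogonal, so \eqref{eq:param} and the Cauchy--Schwarz inequality give
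\begin{align*}
|\Phi_{t\bz}\bze|\le{}&\frac{p\kappa}{d}\nrm{\bom}+\kappa\Lambda\nrm{\bze}
+C\Lambda\Big(a\sqrt{\Var_wX}\\
&\quad+\sqrt{\avg{X^2}_w}+\sqrt{\avg{X^2}}+\nrm{\bze}\Big).
\end{align*}
By \eqref{eq:coer}, this is at most $C\sqrt a\,\Lambda\sqrt{Q(\bze)}$. Differentiating $V_p'=\Phi_t$ and $\Phi_{\bz}=0$ yields
\begin{equation}\label{eq:schur}
V_p''=\Phi_{tt}-\Phi_{t\bz}\Phi_{\bz\bz}^{-1}\Phi_{\bz t}
=\Phi_{tt}-\sup_{\bze\ne0}\frac{(\Phi_{t\bz}\bze)^2}{Q(\bze)}.
\end{equation}
Therefore $|V_p''|\le Ca\Lambda^2$, and by \eqref{eq:logh}
\[
|h''|\le Cd\Big(\frac{\Lambda^2}{p^2}+\frac{a\Lambda^2}{p}\Big)\le\frac{Ca}{\delta d}\le\frac{C\log q}{\delta d}.
\]
If the $F^k$ do not depend on $\bth$, then $X'=R=0$ whenever $\bm\nu'=(0,\bta)$. The terms that produced the factor $a$ or required Lemma~\ref{lem:slack} are then absent.

(d) By (b) we may assume $\ell\ge2$. Let $T=\Phi_{\bz\bz}(\bz_p,\bth)^{-1/2}$, and regard all functions as functions of $(\bze,t)$ by evaluating them at
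\[
\big(\bz_p+T\bze,\ \bth+t\bta/\Lambda\big).
\]
Let $\tilde s_k,\tilde\sigma_3,\tilde{\bv}$ be $s_k,\sigma_3,\bv$ divided by the values of $s_k,\sigma_3,\nrm{\bv}$ at the origin. Up to an additive constant, $\Phi$ becomes
\begin{align*}
\tilde\Phi={}&p\log\nrm{\tilde{\bv}}+\frac1{3a}\log\sum_kw_k\tilde s_k^{-a}\\
&-\frac1{3q}\sum_k\log\tilde s_k-\frac13\log\tilde\sigma_3,
\end{align*}
with $w$ frozen at the origin. There $\tilde\Phi_{\bze\bze}=I$. We claim that all derivatives of $\tilde\Phi$ of orders $2$ to $\ell$ are bounded by $C$ at the origin.

Since $Q(T\bze)=\nrm{\bze}^2$, inequality \eqref{eq:coer} gives
\begin{align*}
\nrm T&\le\sqrt6,&\nrm{\tilde{\bv}_{\bze}}&\le p^{-1/2},\\
\nrm{(\tilde s_k)_{\bze}}&\le\sqrt{6q},&0\preceq-(\tilde s_k)_{\bze\bze}&\preceq6qI.
\end{align*}
All higher derivatives of $\tilde{\bv}$ and $\tilde s_k$ in $\bze$ alone vanish. A derivative involving $t$ carries at least one factor $1/\Lambda$. It is therefore at most $C/(\Lambda s_k)\le C$ for $\tilde s_k$, by Lemma~\ref{lem:slack}, and at most $C/(\Lambda d)=C/p$ for $\tilde{\bv}$. The derivatives of $\tilde\sigma_3$ are bounded because $\sigma_3\ge1$.

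The last three terms of $\tilde\Phi$ are smooth functions of $(\tilde{\bm s},\tilde\sigma_3)$ whose derivatives at $(1,\dots,1)$ are bounded uniformly in $w$. The claim holds for them by the chain rule. A derivative of $\log\nrm{\tilde{\bv}}$ of order at least two is a sum of bounded multilinear forms applied to derivatives of $\tilde{\bv}$. A term with one argument contains a derivative of $\tilde{\bv}$ of order at least two, so it is $O(1/p)$. In any other term there are at least two arguments, each $O(p^{-1/2})$. This absorbs the factor $p$ and proves the claim.

Let $\bze(t)$ be the minimizer of $\tilde\Phi(\cdot,t)$ and $\tilde V(t)$ the minimum. Differentiate $\tilde\Phi_{\bze}(\bze(t),t)=0$ a total of $i\le\ell-1$ times. Since $\tilde\Phi_{\bze\bze}=I$, this expresses $\bze^{(i)}(0)$ as a sum of derivatives of $\tilde\Phi$ of orders $2$ to $i+1$, applied to lower derivatives of $\bze$. By induction $\nrm{\bze^{(i)}(0)}\le C$. Differentiating $\tilde V'=\tilde\Phi_t(\bze(t),t)$ then gives $|\tilde V^{(i)}(0)|\le C$ for $2\le i\le\ell$.

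Undoing the scaling and using the proof of (b), we get $|V_p^{(i)}|\le C\Lambda^i$, and so $|(\log h)^{(i)}|\le C\Lambda^i/p$ for $1\le i\le\ell$. Finally, $h^{(\ell)}/h$ is a sum of nonempty products of such derivatives of total order $\ell$. Hence $|h^{(\ell)}|\le Cd\Lambda^\ell/p=C\Lambda^{\ell-1}$.
\end{proof}

For the squared distance, which is the quantity treated in \cite[Cor.~1]{US}, the estimate holds through contact.

\begin{corr}\label{cor:sq}
Let $\Theta_0\subset\Theta$ be an open convex set of $(\kappa,2)$-regular points. Then $h^2$ is differentiable on all of $\Theta_0$, and its derivative is Lipschitz with constant $C_\kappa\delta^{-1}\log q$.
\end{corr}

\begin{proof}
A continuous map on $\Theta_0$ that vanishes outside $\Omega$ and has derivative bounded by $\Gamma$ in $\Omega$ is $\Gamma$-Lipschitz. To see this, split a segment at its first and last points outside $\Omega$. Thus $h$ is Lipschitz, and $h^2$ has derivative zero outside $\Omega$. In $\Omega$, Theorem~\ref{thm:main} gives $|D(h^2)|\le Ch$ and $|D^2(h^2)|\le C\delta^{-1}\log q$. So $D(h^2)$ is continuous, and by polarization the first observation applies to it.
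\end{proof}

\begin{remark}
The gradient of $h$ does not fade near contact. Let $\bn_*$ be the direction of the shortest vector in $\bv(Z,\bth)$, so that $\bn_*^\intercal\bv\ge d$ on $Z$. Suppose $\bta$ translates the ego set along it, meaning $\bv_{\bth}\bta=\bn_*$ and $F^k_{\bth}\bta=0$. Then \eqref{eq:gap}, \eqref{eq:grad} and \eqref{eq:env} give
$Dh\,\bta\ge\frac hd\big(2(1-\delta/2)^2-1\big)\ge1-3\delta$.
\end{remark}

\subsection{Optimality of the Bounds}

No approximation, however computed, improves the order in $\delta$, $d$ and $q$ of Theorem~\ref{thm:main}(c), or the order in $\delta$ and $d$ of Theorem~\ref{thm:main}(d). Part (b) below is a variant of known logarithmic lower bounds for smoothing the maximum \cite{epasto,SG}. We include a proof, which assumes no convexity of the approximation.

\begin{theorem}\label{thm:lower}
Let $0<d_0\le1$, and let $\tilde h$ denote any function with $|\tilde h-d|\le\delta d$ on $\Omega$.
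\begin{enumerate}
\item[(a)] There is a pair of rigid squares with the following property. If $\ell\ge2$, $0<\delta\le2^{-\ell-2}/\ell$ and $\tilde h$ is $C^\ell$, then
$|D^\ell\tilde h|\ge(2^{\ell+1}\delta d_0)^{1-\ell}$
at some point where $d_0/2\le d\le d_0$.
\item[(b)] For each $m\ge1$ there is a pair given by $q=2^m+3$ affine inequalities, $(12,2)$-regular everywhere, with the following property. If $0<\delta\le1/8$ and $\tilde h$ is $C^2$, then
$|D^2\tilde h|\ge m/(8\delta d_0)$
at some point where $d_0\le d\le2d_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The obstacle is $[-2,2]\times[-4,0]$. The ego set is $[-1,1]^2$, rotated by $\phi$ and centered at $(0,y)$, with the Euclidean norm on $(y,\phi)$. Fix $y=1+d_0$. For $|\phi|\le d_0/2$,
\[
d=(d_0+1-\cos\phi-\sin\phi)+2\min(\sin\phi,0),
\]
and this lies in $[d_0/2,d_0]$. Put $\eta=2^{\ell+1}\delta d_0\le d_0/(2\ell)\le1/4$. Let $\Delta$ be the $\ell$th finite difference on the nodes $-\eta,0,\dots,(\ell-1)\eta$. The bracketed term has $\ell$th derivative at most $\sqrt2$ in magnitude, and the last term is nonzero only at the first node. Hence
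\[
|\Delta d|\ge2\sin\eta-\sqrt2\,\eta^\ell\ge3\eta/2.
\]
Also $|\Delta(\tilde h-d)|\le2^\ell\delta d_0=\eta/2$, so $|\Delta\tilde h|\ge\eta$. The claim follows because $\Delta\tilde h=\eta^\ell\,\partial_\phi^\ell\tilde h$ at an intermediate angle.

(b) Index the coordinates of $\bth\in(-1,3)^{2^m}$ by $k\in\{\pm1\}^m$, and use the maximum norm. On the real line, take the obstacle $[-1,0]$ and
\[
S_E(\bth)=\{x:x-4\le0,\ \theta_k-x\le0\ \ \forall k\}.
\]
With $x=8y$ for both sets, every $\bth$ is $(12,2)$-regular. The distance is $d=\max(0,\max_k\theta_k)$.

Define unit vectors $\bta^i$ by $\tau^i_k=k_i$, and put $\eta=8\delta d_0/m$. Start from $\bth^0=d_0\bm1$. For $i=1,\dots,m$ let $\bth^i=\bth^{i-1}\pm\eta\bta^i$, with the sign chosen so that $D\tilde h(\bth^{i-1})(\bth^i-\bth^{i-1})\le0$. One index $k$ matches all the chosen signs. So along this polygonal path $d$ increases from $d_0$ to $d_0+m\eta\le2d_0$. If $\Gamma$ is the maximum of $|D^2\tilde h|$ on the path, Taylor's formula gives
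\[
\frac{m\Gamma\eta^2}2\ge\tilde h(\bth^m)-\tilde h(\bth^0)\ge m\eta-3\delta d_0\ge\frac{m\eta}2.
\]
Thus $\Gamma\ge1/\eta$.
\end{proof}

\subsection{Computation of Safety-Preserving Control Inputs}

Let $\bth_j,d_j,h_j$ be the objects above for obstacle $j$, and fix $\alpha>0$. When all $d_j>0$, define
\[
K\triangleq\{\bu\in U:Dh_j(\bth_j)\dot{\bth}_j\ge-\alpha h_j(\bth_j)\ \ \forall j\},
\]
where $\dot{\bth}_j=(\bm f+\bm g\bu,\dot{\bl}_j)$. Each obstacle contributes one constraint, affine in $\bu$. Algorithm~\ref{alg} lists the computation. By \eqref{eq:env}, no KKT system has to be differentiated.

\begin{algorithm}
\caption{Safety Filter for the Exact Sets}\label{alg}
\begin{algorithmic}
\For{$j=1,\dots,J$}
\State Solve \eqref{eq:prog} with exponents $1/\delta$ and $2/\delta$
\State Evaluate $h_j$ by \eqref{eq:h} and $Dh_j$ by \eqref{eq:grad}, \eqref{eq:env}
\EndFor
\State Return the minimizer of $\nrm{\bu-\bu_{\rm nom}}^2$ over $K$
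\end{algorithmic}
\end{algorithm}

The proof of \cite[Thm.~3]{US} needs its barrier to be nonnegative initially, which means that the enlarged sets start a fixed margin apart. Here disjointness of the true sets suffices, and a converse holds.

\begin{theorem}\label{thm:safe}
Consider a solution of \eqref{eq:dyn} on $[t_0,t_1]$ with all $\bth_j(\cdot)$ absolutely continuous and all $d_j(t_0)>0$.
\begin{enumerate}
\item[(a)] If $\bu(t)\in K$ for almost every $t$ at which all $d_j>0$, then for all $j$ and $t\in[t_0,t_1]$,
\[
d_j(t)\ge(1-\delta)e^{-\alpha(t-t_0)}d_j(t_0)>0.
\]
\item[(b)] Conversely, if all $d_j>0$ on $[t_0,t_1]$ and the $\dot{\bth}_j$ are bounded, then $\bu(t)\in K$ almost everywhere for every $\alpha$ above a threshold that does not depend on $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Before the first contact, $e^{\alpha t}h_j$ is locally absolutely continuous with nonnegative derivative. Theorem~\ref{thm:main}(a) gives the stated bound up to that time. By continuity of $d_j$, no first contact can occur.

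(b) The trajectory is compact, so its points are $(\kappa,1)$-regular for one $\kappa$, and each $d_j$ has a positive minimum on it. We have $|\dot h_j|\le C_\kappa|\dot{\bth}_j|$ and $h_j\ge\frac34d_j$. Hence any $\alpha\ge\frac43C_\kappa\sup_{j,t}|\dot{\bth}_j|/d_j$ works.
\end{proof}

Like \cite[Thm.~3]{US}, part (a) presupposes admissible inputs. The gradient bound lets us construct safe inputs for systems that can brake. We use the known device of subtracting an energy from a configuration barrier \cite{singletary,molnar}.

Let $\bxi$ be the joint state of one or more robots under central control, with $\dot{\bxi}=\bm f(\bxi)+\bm g(\bxi)\bu$ and $\bm f,\bm g$ locally Lipschitz. Now $j$ runs over all pairs of sets to be kept apart, and $\bth_j$ is a $C^2$ function of $\bxi$.

\begin{assume}\label{as:brake}
We have $r\ge2$, and the points $\bth_j(\bxi)$ with $0<d_j\le1$ are $(\kappa,1)$-regular for one $\kappa$. The field $\bm f+\bm g\bu$ grows at most linearly in $\bxi$, uniformly in $\bu\in U$. There are a $C^2$ function $W\ge0$, a locally Lipschitz feedback $\bu_b$, and constants $\gamma,W_0>0$ such that, wherever $W<W_0$, the input $\bu_b$ lies in $U$ and gives
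\[
|\dot{\bth}_j|\le\sqrt W\ \ \forall j,\qquad\dot W\le-2\gamma W.
\]
\end{assume}

Suppose the obstacles are static and $U$ is a compact convex neighborhood of $0$. Driftless systems, such as the unicycles of \cite{US}, meet the braking condition with $W=0$ and $\bu_b=0$. Integrator chains $\bl^{(m)}=\bu$ of any order $m\ge2$ meet it too. For these, let $\bu_b$ be a linear feedback stabilizing $(\dot{\bl},\dots,\bl^{(m-1)})$, let $W$ be a large multiple of a quadratic Lyapunov function for it, and take $W_0$ small.

Let $L=C_\kappa>0$ be the constant of Theorem~\ref{thm:main}(b). Choose a smooth $\chi$ with $\chi(0)=0$, $\chi>0$ on $(0,\infty)$, $0\le\chi'\le1$, $\chi'=0$ on $[3/4,\infty)$ and $\chi\le L\sqrt{W_0}/\gamma$. For $\alpha>\gamma$ define
\begin{align*}
B_j&\triangleq\chi(h_j)^2-(L/\gamma)^2W,\\
A_j(\bu)&\triangleq DB_j\,(\bm f+\bm g\bu)+\alpha B_j,
\end{align*}
and let $\mathcal C\triangleq\{\bxi:B_j>0\ \forall j\}$. This open set contains every collision-free state with $W=0$. In the two examples, it thus contains every collision-free state at rest.

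\begin{theorem}\label{thm:feas}
Under Assumption~\ref{as:brake}, the constraints $A_j(\bu)>0$, $\bu\in U$ are jointly feasible at every point of $\mathcal C$. For any locally Lipschitz $\bu_{\rm nom}$ with values in $U$, set
\begin{align*}
\bu^*&=\bu_b+\vartheta\,(\bu_{\rm nom}-\bu_b),\\
\vartheta&=\min_j\frac{A_j(\bu_b)}{\max\{A_j(\bu_b),\,A_j(\bu_b)-A_j(\bu_{\rm nom})\}}.
\end{align*}
Then $\bu^*$ is locally Lipschitz on $\mathcal C$, takes values in $U$, and equals $\bu_{\rm nom}$ whenever all $A_j(\bu_{\rm nom})\ge0$. From every state in $\mathcal C$, the closed loop has a unique solution for all $t\ge t_0$, and it is collision-free.
\end{theorem}

\begin{proof}
On $\mathcal C$ we have $h_j>0$ and $W<W_0$. If $d_j>1$ then $\chi'(h_j)=0$, and otherwise $|Dh_j|\le L$. So under $\bu_b$,
\[
\dot B_j\ge-2L\chi(h_j)\sqrt W+2L^2W/\gamma.
\]
Adding $\alpha B_j$ gives
\[
A_j(\bu_b)\ge\gamma\big(\chi(h_j)-L\sqrt W/\gamma\big)^2+(\alpha-\gamma)B_j>0.
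\]
This proves feasibility. Since $B_j$ is $C^2$ on $\mathcal C$, it also shows that $\vartheta\in(0,1]$ is locally Lipschitz. Convexity gives $\bu^*\in U$. As $A_j$ is affine, $A_j(\bu^*)\ge0$, and $\vartheta=1$ when all $A_j(\bu_{\rm nom})\ge0$.

Along the unique maximal solution in $\mathcal C$,
\[
d_j^2\ge B_j\ge e^{-\alpha(t-t_0)}B_j(t_0)>0.
\]
With linear growth, this confines the solution to a compact subset of $\mathcal C$ on each bounded time interval. It therefore exists for all $t\ge t_0$.
\end{proof}

\section{Example}
\label{sec:ex}

We compare \eqref{eq:h} analytically with the construction of \cite{US}. Take two copies of $[-1,1]^2$, each described in its own frame by $\pm x_i-1\le0$. Center them at $(0,0)$ and $(0,3)$, and rotate the second by $\phi$. At $\phi=0$ the distance is $1$. In \cite[Def.~1]{US}, each square is replaced by $\{1+\sum_ke^{\eps F^k}\le4\}$, that is,
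\begin{equation}\label{eq:round}
\cosh\eps x_1+\cosh\eps x_2\le\tfrac32e^\eps.
\end{equation}
Let $\hat d(\phi)$ be the distance between the two replacements. The function $d_\eps^+$ of \cite{US} is $\hat d^{\,2}/2$.

\begin{prop}\label{prop:lse}
Let $\eps\ge6$ and $0<\delta\le1/4$. If $\hat d(0)\ge1-\delta$, then
\[
|\hat d''(0)|\ge\frac\delta4e^{2/\delta},\qquad
|(d_\eps^+)''(0)|\ge\frac\delta8e^{2/\delta}.
\]
\end{prop}

\begin{proof}
The top point $(0,b)$ of \eqref{eq:round} has $\cosh\eps b=\frac32e^\eps-1$. Hence $e^{\eps+1}\le3e^\eps-3\le e^{\eps b}\le3e^\eps$, so $1+1/\eps\le b\le1+1.1/\eps$. By symmetry $\hat d(0)=3-2b\le1-2/\eps$, which forces $\eps\ge2/\delta$.

The boundary of \eqref{eq:round} is smooth with positive curvature. Its support function $H(\psi)$, with $\psi$ measured from the vertical, is therefore smooth and even, and $H+H''$ is the radius of curvature. At $(0,b)$ that radius is $\sinh(\eps b)/\eps$. Thus
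\[
\mu\triangleq H''(0)\ge\frac{\frac32e^\eps-2}{\eps}-b\ge\frac{e^\eps}{\eps}\ge\frac\delta2e^{2/\delta}.
\]
By separation and central symmetry,
\[
\hat d(\phi)=\max_\psi\,[\,3\cos\psi-H(\psi)-H(\psi-\phi)\,].
\]
At $\phi=0$ the unique maximizing direction is $\psi=0$, where the second derivative in $\psi$ is $-3-2\mu<0$. The implicit function theorem gives $\hat d'(0)=0$ and
\[
\hat d''(0)=-\mu+\frac{\mu^2}{3+2\mu}\le-\frac\mu2.
\]
Finally, $(d_\eps^+)''(0)=\hat d(0)\hat d''(0)$ and $\hat d(0)\ge1/2$.
\end{proof}

For our construction, take each $P$ to be $2\sqrt2$ times a rotation. Then $\nrm{\bv_\phi},\nrm{\bv_{\phi\phi}}\le\sqrt2$ and $\nrm{\bv_{\phi\bz}}\le2\sqrt2$. At $\phi=0$, equations \eqref{eq:hess}, \eqref{eq:coer}, \eqref{eq:env} and \eqref{eq:schur} give $|V_p'|\le\sqrt2\,p$ and $|V_p''|\le48p^2+6p$. Hence
\[
|h''(0)|\le240/\delta+36.
\]
For an error of five percent, $|h''(0)|<5000$, whereas $|\hat d''(0)|>10^{15}$.

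\section{Conclusion}
\label{sec:con}

Smooth CBF methods can keep parameterized convex sets apart without enlarging them. Two convex programs give a barrier with any prescribed relative error and with the smallest possible order of curvature. The optimal bounds of order three and higher were proved only for affine and quadratic inequalities, and extending them to all smooth convex inequalities remains open. The barrier is unsigned, so it does not guide recovery from overlap. Feasibility against uncontrolled moving obstacles and a numerical evaluation are left for future work.

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:means}}]
Both functions are positive, increasing and homogeneous of degree one. Their unit superlevel sets $\{\sum s_k^{-a}\le1\}$ and $\{\sum\log s_k\ge0\}$ are convex. Hence they are superadditive, and so concave. Put $\Sigma=\sum_ks_k^{-a-1}$. H\"older's inequality gives $\sum_ks_k^{-a}\le q^{1/(a+1)}\Sigma^{a/(a+1)}$, and $q^{1/(a+1)}\le e$. Therefore
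\[
\sum_k\frac{w_k}{s_k}=\frac{\Sigma}{\sum_ks_k^{-a}}\ge\frac{\Sigma^{1/(a+1)}}e\ge\frac1e\max_k\frac1{s_k}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:basic}}]
(i) Fix $\bl$, a strictly feasible point, and an open ball about that point containing $S(\bl)$. On the boundary sphere, $\max_kF^k>0$. This inequality and strict feasibility of the center both persist for nearby parameters. By convexity the nearby sets lie in the same ball, so $S$ is locally bounded. A partition of unity gives a smooth $\rho>0$ with $\nrm{\bm x}\le\rho(\bl)/2$ on $S(\bl)$. Now use the inequalities $F^k(\rho(\bl)\bm y,\bl)\le0$.

(ii) Let $\bth_i\to\bth$. Minimizers for $d(\bth_i)$ lie in the unit ball and their limit points lie in $Z(\bth)$, so $\liminf d(\bth_i)\ge d(\bth)$. Each $\bz\in Z^\circ(\bth)$ belongs to $Z(\bth_i)$ for large $i$, so $\limsup d(\bth_i)\le\nrm{\bv(\bz,\bth)}$. Density of $Z^\circ(\bth)$ in $Z(\bth)$ completes the proof.
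\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:convex}}]
The slacks are concave in $\bz$, hence so are $\sigma_1$ and $\sigma_2$ by Lemma~\ref{lem:means}. The factor $\sigma_3$ is strictly concave. The geometric mean is concave and strictly increasing in each positive argument, so $\sigma$ is strictly concave. On $\R^2_{>0}$ the function $x^2/y$ is convex, increasing in $x$ and strictly decreasing in $y$. Substituting the positive convex function $x=\nrm{\bv}^{p/2}$ and $y=\sigma$ shows that the objective is strictly convex.

At the boundary of the bounded set $Z^\circ$ we have $\sigma\to0$, while $\nrm{\bv}\ge d>0$. So a unique minimizer exists. On any small sphere about $\bz_p(\bth)$ the objective exceeds its value at the center. This persists for nearby parameters, and convexity then places their minimizers inside the sphere. This proves continuity.

Let $\bz'\in Z^\circ$ and $\bze=\bz'-\bz_p$. Stationarity and concavity of $\sigma$ give, at $\bz_p$,
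\[
p\,\frac{\bn^\intercal\bv(\bz',\bth)-\nrm{\bv}}{\nrm{\bv}}
=\frac{\sigma_{\bz}\bze}{\sigma}\ge\frac{\sigma(\bz',\bth)-\sigma}{\sigma}\ge-1.
\]
Thus $\nrm{\bv(\bz',\bth)}\ge(1-1/p)\nrm{\bv(\bz_p,\bth)}$. Taking the infimum over $\bz'$ gives \eqref{eq:gap}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:slack}}]
Let $\bze=\bz^\circ-\bz_p$, so that $\nrm{\bze}\le2$. As in the previous proof, concavity and positivity of $\sigma_i$ give $-(\beta_i)_{\bz}\bze\ge-1$ for $i=2,3$. Concavity of $s_k$ gives $(s_k)_{\bz}\bze\ge1/\kappa-s_k$, so
\[
-(\beta_1)_{\bz}\bze=\sum_kw_k\frac{(s_k)_{\bz}\bze}{s_k}\ge\frac1\kappa\sum_k\frac{w_k}{s_k}-1.
\]
By stationarity, these three quantities sum to $3p\,\bn^\intercal\bv_{\bz}\bze/\nrm{\bv}\le6\kappa\Lambda$. Since $1\le\kappa\Lambda$, we obtain $\sum_kw_k/s_k\le3\kappa+6\kappa^2\Lambda\le9\kappa^2\Lambda$. Now apply Lemma~\ref{lem:means} and $9e<25$.
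\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:hess}}]
Put $l_k=-\log s_k$. Then $Dl_k[\bm\nu]=-X_k$ and $D^2l_k[\bm\nu,\bm\nu']=X_kX_k'+R_k$. We have $\beta_1=\frac1a\log\sum_ke^{al_k}$ and $\beta_2=\avg{l}$. As a function of $l$, $\beta_1$ has gradient $w$ and Hessian form $a\Cov_w$. As a function of $\bv$, $\log\nrm{\bv}$ has gradient $\bn/\nrm{\bv}$ and Hessian $(I-2\bn\bn^\intercal)/\nrm{\bv}^2$. The chain rule gives \eqref{eq:hess}.

Now take $\bm\nu=\bm\nu'=(\bze,0)$ and $\beta=-\log\sigma$. Since $\bv$ is affine in $\bz$,
\[
Q(\bze)=p\nrm{\bom}^2-2p(\bn^\intercal\bom)^2+\beta_{\bz\bz}[\bze,\bze].
\]
Stationarity gives $p\,\bn^\intercal\bom=-\beta_{\bz}\bze$, and concavity of $\sigma$ gives $(\beta_{\bz}\bze)^2\le\beta_{\bz\bz}[\bze,\bze]$. Hence
\[
Q(\bze)\ge p\nrm{\bom}^2+(1-2/p)\,\beta_{\bz\bz}[\bze,\bze],
\]
where $1-2/p\ge1/2$. The quantity $\beta_{\bz\bz}[\bze,\bze]$ is the last two lines of \eqref{eq:hess}. There $R_k\ge0$ by convexity of $F^k$, and $(\beta_3)_{\bz\bz}[\bze,\bze]\ge2\nrm{\bze}^2/\sigma_3\ge\nrm{\bze}^2$. This proves \eqref{eq:coer}.
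\end{proof}

\end{document}
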